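\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,mathrsfs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\ii}{\mathrm{i}}

\title[A Short Proof of the Uniform-in-$P$ Edgeworth Expansion]
{A Short Proof of the Uniform-in-$P$ Edgeworth Expansion under Weak Cram\'{e}r Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper gives a short proof of the finite sample bound of \cite{Song} for the Edgeworth expansion of a sum of independent random vectors under the mean weak Cram\'{e}r condition of \cite{AP}. We restrict the sum to the event that no summand is large, and compare its Laplace transform with that of the expansion on a strip. One estimate covers the whole strip, and the error that remains after smoothing decays exponentially. No recentering, no auxiliary expansion of higher order, and no bounds for derivatives of characteristic functions are needed. The result holds for every sample size.
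\medskip

\noindent\textsc{Key words.} Edgeworth Expansion; Weak Cram\'{e}r Condition; Exponential Tilting; Finite Sample Bound
\medskip

\noindent\textsc{AMS Classification: 60F05, 60E10, 62E20}
\end{abstract}

\maketitle

\section{Introduction}

Let $X_{1,n},\dots,X_{n,n}$ be independent, centered random vectors in $\R^d$, whose joint distribution $P$ is known only to lie in a collection $\mathscr{P}_n$. Writing $\E_P$ for expectation under $P$, put
\[
V_{n,P}\equiv\frac1n\sum_{i=1}^n\E_P[X_{i,n}X_{i,n}'],
\]
and denote by $Q_{n,P}$ the distribution of
\[
\frac{1}{\sqrt n}\sum_{i=1}^n V_{n,P}^{-1/2}X_{i,n}.
\]
The problem is to bound the error in the Edgeworth expansion of $Q_{n,P}$ with constants that are the same for all $P\in\mathscr{P}_n$.

The classical results are Theorems 20.1 and 20.6 of \cite{BR} (hereafter, BR). They assume the Cram\'{e}r condition, which rules out discrete summands. \cite{AP} (hereafter, AP) showed that the moduli of the characteristic functions may be allowed to approach one at a polynomial rate, and that many discrete distributions then qualify. (See \cite{Bobkov} for related results on the line.) Theorem 2.1 of \cite{Song} turns the expansion of AP into a finite sample bound which is uniform in $P$. It requires $s$ moments, and applies to all Borel test functions that grow no faster than $\|x\|^s$.

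The proof in \cite{Song} builds on those of BR and AP, and quotes many of their intermediate estimates. The summands are truncated and recentered, which changes the mean, the covariance matrix and the cumulants. The new sum is expanded to a higher order, and each change has to be undone afterwards. To integrate against a function of growth $\|x\|^s$, one bounds the derivatives of order up to $s+d+1$ of a product of $n$ characteristic functions. This is done separately on five ranges of frequencies, one of which is handled by a compactness argument.

The contribution of this paper is a proof of the same theorem that does without these steps. We discard the event that some summand is large, and we neither recenter nor renormalize what remains. The resulting measure has an entire Laplace transform. Our main observation is that a bounded exponential tilt of this measure inherits the decay of the original characteristic functions at \emph{every} frequency, by the elementary inequality (\ref{pointwise}) below. Since this decay, together with that of a smoothing kernel, absorbs any polynomial factor, a crude comparison with the original Edgeworth expansion is enough. Fourier inversion along a shifted line then gives an error of order $n^{-(s-2)/2}e^{-\|x\|}$, which can be integrated against any polynomial weight. Beyond calculus, the proof uses only Cauchy's estimate, Fourier inversion and Rosenthal's moment inequality.

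The individual devices have a long history. Truncation followed by exponential tilting is the method of \cite{Nagaev} for the nonuniform Berry-Esseen bound. See Section 3 of \cite{Pinelis} for an account, including the exponential decay of the error for truncated sums. The passage from large to small frequencies in Lemma \ref{lemma: Cramer} adapts an argument of \cite{Cramer}, and gives a quantitative form of Proposition 2.10 of AP. Under the classical Cram\'{e}r condition, \citet[Section 7.4]{JP} use a similar lower bound for the covariance matrix, and also expand a clipped sum with the coefficients of the unclipped observations. The last step of our proof is the standard smoothing argument of Section 11 of BR.

Edgeworth expansions have also been derived without characteristic functions. \cite{Sweeting} uses operators. \cite{FL} use Stein's method to obtain two-term expansions for i.i.d.\ real random variables that have a continuous component or are integer valued. We do not know of a proof of the present theorem by either method.

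\section{A Uniform-in-$P$ Edgeworth Expansion}

\subsection{The Mean Weak Cram\'{e}r Condition}

We write $\ii=\sqrt{-1}$. For real or complex vectors, $\|z\|$ is the Euclidean norm and $z'x=\sum_k z_kx_k$. The following is the condition of AP in the uniform form used by \cite{Song}.

\begin{definition}
Let $b,c,R>0$. We say that $\mathscr{P}_n$ satisfies the \textit{mean weak Cram\'{e}r condition} with parameter $(b,c,R)$ if
\[
\frac1n\sum_{i=1}^n\left|\E_P e^{\ii t'X_{i,n}}\right|\le 1-\frac{c}{\|t\|^b}
\qquad\text{whenever } P\in\mathscr{P}_n,\ t\in\R^d \text{ and } \|t\|>R.
\]
\end{definition}

\subsection{The Finite Sample Bound}

Fix an integer $s\ge3$. For a multi-index $\nu$ with $|\nu|\le s$, let $\bar\chi_{\nu,P}$ be the arithmetic mean of the $\nu$-th cumulants of the $n$ vectors $V_{n,P}^{-1/2}X_{i,n}$, and put $\bar\chi_{k,P}(z)\equiv k!\sum_{|\nu|=k}\bar\chi_{\nu,P}z^\nu/\nu!$. For $0\le j\le s-2$, the polynomial $\tilde P_j(z)$ is the coefficient of $u^j$ in the power series of\footnote{This is the usual definition, from Section 7 of BR. It agrees with formula (3) of \cite{Song}, where the index $s$ is to be read as $j$.}
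\begin{equation}\label{generating}
\exp\left(\sum_{j=1}^{s-2}\frac{\bar\chi_{j+2,P}(z)}{(j+2)!}\,u^j\right).
\end{equation}
Let $\Phi$ be the distribution $N(0,I_d)$, $\phi$ its density, and $D$ the vector of partial derivatives. The Edgeworth expansion is the signed measure $\tilde Q_{n,s,P}$ with density
\[
\tilde q(x)\equiv\sum_{j=0}^{s-2}n^{-j/2}\tilde P_j(-D)\phi(x).
\]
With $B(x;\eta)$ the open ball of radius $\eta$ about $x$, the growth and the oscillation of a function $f:\R^d\to\R$ are measured by
\[
M_s(f)\equiv\sup_{x}\frac{|f(x)|}{1+\|x\|^s},\qquad
\omega_f(x;\eta)\equiv\sup_{v,w\in B(x;\eta)}|f(v)-f(w)|,
\]
and $\bar\omega_f(\eta;\Phi)\equiv\int\omega_f(x;\eta)\,\Phi(dx)$.

\begin{theorem}\label{thm: Edgeworth}
Let $s\ge3$ be an integer, $\bar\rho,b,c,R>0$, and $0<\delta<1/2+1/b$. Let $n\ge1$, and assume the following.
\medskip

(i) $\frac1n\sum_{i=1}^n\E_P\|X_{i,n}\|^s\le\bar\rho$ for all $P\in\mathscr{P}_n$.

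(ii) The mean weak Cram\'{e}r condition holds for $\mathscr{P}_n$ with parameter $(b,c,R)$.
\medskip

Then for every $P\in\mathscr{P}_n$, the matrix $V_{n,P}$ is positive definite, and for every Borel function $f$ with $M_s(f)<\infty$,
\begin{equation}\label{main}
\left|\int f\,d(Q_{n,P}-\tilde Q_{n,s,P})\right|
\le Cn^{-(s-2)/2}M_s(f)+C\bar\omega_f(n^{-\delta};\Phi),
\end{equation}
where $C$ depends only on $s,d,\bar\rho,b,c,R$ and $\delta$. In particular, if $b(s-3)<2$, then (\ref{main}) holds with $\delta=(s-2)/2$.
\end{theorem}

The last assertion contains Theorem 2.1 of \cite{Song}. That theorem assumes $b<2/\max\{s-3,1\}$ and $R\ge1/(16\bar\rho)$, and states (\ref{main}) for $\delta=(s-2)/2$ and $n\ge n_0$, with $1+M_s(f)$ in place of $M_s(f)$. (Its bound is void when $M_s(f)=\infty$. The exponents $\delta$ up to $1/2+1/b$ already appear in its proof.) As there, a bound for convex sets follows.

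\begin{corollary}
Under the assumptions of Theorem \ref{thm: Edgeworth} with $b(s-3)<2$, for all $P\in\mathscr{P}_n$ and all convex Borel sets $A\subset\R^d$,
\[
\left|Q_{n,P}(A)-\tilde Q_{n,s,P}(A)\right|\le Cn^{-(s-2)/2},
\]
where $C$ depends only on $s,d,\bar\rho,b,c$ and $R$.
\end{corollary}

Indeed, if $f$ is the indicator of $A$, then $\omega_f(\cdot;\eta)$ vanishes outside the $\eta$-neighborhood of the boundary of $A$. By Corollary 3.2 of BR, this neighborhood has $\Phi$-measure at most $C_d\eta$, with $C_d$ depending only on $d$.

\section{Proofs}

We fix $n$ and $P\in\mathscr{P}_n$, and drop the subscripts, writing $X_i$, $V$, $Q$, $\tilde Q$, and so on. The assumptions of Theorem \ref{thm: Edgeworth} are in force throughout. The letter $C$ denotes positive constants that depend only on $s,d,\bar\rho,b,c,R,\delta$, and $O(\theta)$ denotes a complex number of modulus at most $C\theta$. We write $\mu(f)\equiv\int f\,d\mu$ and
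\[
\varepsilon\equiv n^{-(s-2)/2}.
\]
For real random variables $U$ and $W$ with $U$ integrable, we have
\begin{equation}\label{modulus}
\left|\E[Ue^{\ii W}]\right|=\max_{\alpha\in\R}\E[U\cos(W-\alpha)].
\end{equation}
The first lemma contains all that we use of the Cram\'{e}r condition.

\begin{lemma}\label{lemma: Cramer}
The eigenvalues of $V$ lie in $[1/C,C]$. Furthermore, if
\[
\xi_i\equiv n^{-1/2}V^{-1/2}X_i\quad\text{and}\quad
h(t)\equiv\sum_{i=1}^n\left(1-|\E e^{\ii t'\xi_i}|\right),
\]
then for all $t\ne0$,
\[
C^{-1}\min\left\{\|t\|^2,\ n^{1+b/2}\|t\|^{-b}\right\}\le h(t)\le\|t\|^2/2.
\]
\end{lemma}

\noindent\textbf{Proof:} By (\ref{modulus}),
\[
H(t)\equiv\frac1n\sum_{i=1}^n\left(1-|\E e^{\ii t'X_i}|\right)
=\frac1n\sum_{i=1}^n\min_\alpha\E[1-\cos(t'X_i-\alpha)].
\]
The inequalities $1-\cos x\le x^2/2$ and $1-\cos kx\le k^2(1-\cos x)$, for integers $k\ge1$, give
\[
H(t)\le t'Vt/2\quad\text{and}\quad H(kt)\le k^2H(t).
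\]
If $\|t\|>R$, then $H(t)\ge c\|t\|^{-b}$ by (ii). If $0<\|t\|\le R$, we choose $k$ with $R<k\|t\|\le2R$, and obtain
\[
t'Vt/2\ge H(t)\ge k^{-2}H(kt)\ge c(2R)^{-b-2}\|t\|^2.
\]
This bounds the eigenvalues of $V$ from below, and $\operatorname{tr}V\le\bar\rho^{2/s}$ bounds them from above. The bounds for $h$ follow from those for $H$, because $h(t)=nH(n^{-1/2}V^{-1/2}t)$. $\blacksquare$\medskip

Thus $Q$ is the distribution of $S\equiv\sum_i\xi_i$, where
\begin{equation}\label{moments}
\E\xi_i=0,\qquad\sum_{i=1}^n\E\|\xi_i\|^2=d,\qquad\sum_{i=1}^n\E\|\xi_i\|^s\le C\varepsilon.
\end{equation}
A cumulant of order $k\le s$ of $V^{-1/2}X_i$ is a fixed linear combination of products of moments of total order $k$. By H\"older's inequality, its modulus is at most $C\E\|X_i\|^k\le C(1+\E\|X_i\|^s)$. Hence $|\bar\chi_\nu|\le C$, and by (\ref{generating}), $\tilde P_j$ has degree at most $3j$ and coefficients bounded by $C$. Since $r^j\le1+r^{s-2}$ for $r\ge0$ and $0\le j\le s-2$, taking $r=n^{-1/2}(1+\|x\|)^3$ shows that
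\begin{equation}\label{density}
|\tilde q(x)|\le C\left(1+\varepsilon(1+\|x\|)^{3(s-2)}\right)\phi(x).
\end{equation}

We now introduce the subprobability measure
\[
Q^\circ(A)\equiv P\left\{S\in A,\ \max_i\|\xi_i\|\le1\right\}.
\]
Let $\psi_i(z)\equiv\E[e^{z'\xi_i}1\{\|\xi_i\|\le1\}]$ for $z\in\mathbf{C}^d$. By independence and by integration by parts, respectively,
\begin{align*}
\Psi(z)&\equiv\int e^{z'x}Q^\circ(dx)=\prod_{i=1}^n\psi_i(z),\\
\tilde\Psi(z)&\equiv\int e^{z'x}\tilde Q(dx)=e^{z'z/2}\sum_{j=0}^{s-2}n^{-j/2}\tilde P_j(z).
\end{align*}

\begin{lemma}\label{lemma: strip}
For all $z=y+\ii t$ with $y,t\in\R^d$ and $\|y\|\le1$,
\[
|\Psi(z)-\tilde\Psi(z)|\le C\varepsilon(1+\|t\|)^{3(s-2)}e^{-h(t)/3}.
\]
\end{lemma}

\noindent\textbf{Proof:} Put $T\equiv1+\|t\|\ge\|z\|$ and $\theta\equiv\varepsilon T^{3(s-2)}$. We first bound the two transforms separately. Let $v(x)\equiv e^{y'x}1\{\|x\|\le1\}$. For all $x\in\R^d$ and $w\in[-1,1]$,
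\begin{equation}\label{pointwise}
v(x)w\le1+y'x+\|x\|^2-(1-w)/3.
\end{equation}
For $\|x\|\le1$, this follows from $vw=v-v(1-w)$ and $1/3\le v(x)\le1+y'x+\|x\|^2$. For $\|x\|>1$, the left side is zero and the right side is at least $1/3$. Set $x=\xi_i$ and $w=\cos(t'\xi_i-\alpha)$, take expectations, and maximize over $\alpha$. By (\ref{modulus}),
\[
|\psi_i(z)|\le1+\E\|\xi_i\|^2-\left(1-|\E e^{\ii t'\xi_i}|\right)/3.
\]
Using $1+u\le e^u$ and (\ref{moments}), we find that $|\Psi(z)|\le e^{d-h(t)/3}$. By Lemma \ref{lemma: Cramer}, we also have $|e^{z'z/2}|\le e^{(1-\|t\|^2)/2}\le2e^{-h(t)/3}$. As $|\tilde P_j(z)|\le CT^{3j}$, it follows that
\[
|\Psi(z)|+|\tilde\Psi(z)|\le C(1+\theta)e^{-h(t)/3}.
\]
This proves the lemma when $\theta$ exceeds any given constant $\theta_0>0$. It therefore suffices to show, for a small enough constant $\theta_0\le1$, that
\begin{equation}\label{relative}
\Psi(z)=\tilde\Psi(z)+e^{z'z/2}O(\theta)\qquad\text{if }\theta\le\theta_0.
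\end{equation}

We use Cauchy's estimate in the following form. If $0\le r\le1/2$, and $G(u)=\sum_kG_ku^k$ is holomorphic with $|G|\le M$ on $\{u\in\mathbf{C}:r|u|<1\}$, then $|G_k|\le Mr^k$, and hence
\begin{equation}\label{Cauchy}
\left|G(1)-\sum_{k=0}^{\ell}G_k\right|\le Mr^\ell\qquad\text{for all }\ell\ge1.
\end{equation}
Let $r_0\equiv n^{-1/2}T^3$, and $r_i\equiv3T(\E\|\xi_i\|^s)^{1/s}$ for $1\le i\le n$. By (\ref{moments}) and $s\le3(s-2)$,
\[
r_0^{s-2}=\theta\quad\text{and}\quad\sum_{i=1}^nr_i^s\le C\varepsilon T^s\le C\theta.
\]
Thus $r_0,\dots,r_n\le1/2$ if $\theta_0$ is small. Define the polynomials
\[
m_i(u)\equiv\sum_{k=0}^s\frac{\E(z'\xi_i)^k}{k!}u^k
\quad\text{and}\quad
L(u)\equiv\sum_{j=1}^{s-2}n^{-j/2}\frac{\bar\chi_{j+2}(z)}{(j+2)!}u^j.
\]
Since $|\E(z'\xi_i)^k|\le(r_i/3)^k$ for $k\le s$, we have $|m_i(u)-1|\le e^{1/3}-1<2/5$ when $r_i|u|<1$. On this set, the principal logarithm $\log m_i$ is holomorphic and bounded by $1$. By the definition of cumulants, the Taylor polynomial of degree $s$ of $\sum_i\log m_i(u)$ is $u^2z'z/2+u^2L(u)$. Applying (\ref{Cauchy}) to each $\log m_i$ with $\ell=s$ gives
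\begin{equation}\label{logs}
\sum_{i=1}^n\log m_i(1)=z'z/2+L(1)+O(\theta).
\end{equation}
Next, for all $x\in\R^d$,
\[
\left|e^{z'x}1\{\|x\|\le1\}-\sum_{k=0}^s\frac{(z'x)^k}{k!}\right|\le CT^s\|x\|^s.
\]
For $\|x\|\le1$, this is Taylor's formula with a remainder of order $s$, as $\operatorname{Re}(z'x)\le1$. For $\|x\|>1$, it holds term by term. Hence $|\psi_i(z)-m_i(1)|\le Cr_i^s$. If $\theta_0$ is small, then both $\psi_i(z)$ and $m_i(1)$ lie in the disc of radius $1/2$ about $1$, where the logarithm is $2$-Lipschitz. So (\ref{logs}) remains true with $\psi_i(z)$ in place of $m_i(1)$, and
\[
\Psi(z)=e^{z'z/2}e^{L(1)}(1+O(\theta)).
\]
Finally, $|\bar\chi_{j+2}(z)|\le CT^{3j}$ for $1\le j\le s-2$, so that $|e^{L(u)}|\le C$ when $r_0|u|<1$, and in particular at $u=1$. By (\ref{generating}), and (\ref{Cauchy}) with $\ell=s-2$,
\[
e^{L(1)}=\sum_{j=0}^{s-2}n^{-j/2}\tilde P_j(z)+O(\theta).
\]
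The last two displays give (\ref{relative}). $\blacksquare$\medskip

\noindent\textbf{Proof of Theorem \ref{thm: Edgeworth}:} Positive definiteness of $V$ is part of Lemma \ref{lemma: Cramer}. Fix an infinitely differentiable probability density $K$ with compact support in $B(0;1)$, and let
\[
\eta\equiv n^{-\delta}/2,\qquad K_\eta(x)\equiv\eta^{-d}K(x/\eta),\qquad p\equiv(Q^\circ-\tilde Q)*K_\eta.
\]
For $\|y\|\le1$, the function $e^{y'x}p(x)$ is continuous and integrable, with Fourier transform
\[
(\Psi-\tilde\Psi)(y+\ii t)\int e^{\ii\eta t'x}e^{\eta y'x}K(x)\,dx.
\]
Each derivative of $e^{\eta y'x}K(x)$ is bounded uniformly over $\|\eta y\|\le1$. By integration by parts, the last integral therefore has modulus at most $C_N(1+\eta\|t\|)^{-N}$ for every $N$, with $C_N$ depending only on $N$ and $d$. Fourier inversion and Lemma \ref{lemma: strip} yield
\[
e^{y'x}|p(x)|\le CC_N\,\varepsilon\int(1+\|t\|)^{3(s-2)}e^{-h(t)/3}(1+\eta\|t\|)^{-N}dt.
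\]
Let $\gamma$ be the midpoint of $\delta$ and $1/2+1/b$. If $1\le\|t\|\le n^\gamma$, then $n\ge\|t\|^{1/\gamma}$, and Lemma \ref{lemma: Cramer} gives
\[
h(t)\ge C^{-1}\|t\|^a,\qquad a\equiv\min\{2,\ (1+b/2)/\gamma-b\}>0.
\]
If $\|t\|>n^\gamma$, then $2\eta\|t\|\ge\|t\|^{1-\delta/\gamma}$. Hence the integral over $t$ is at most $C$, once we fix $N$ with $N(1-\delta/\gamma)>3(s-2)+d$. Maximizing over $\|y\|\le1$, we conclude that
\begin{equation}\label{exponential}
|p(x)|\le C\varepsilon e^{-\|x\|}\qquad\text{for all }x\in\R^d.
\end{equation}

We next restore the discarded event. The inequality of \cite{Rosenthal} states that for independent, centered real random variables $W_j$,
\[
\E\Big|\sum_jW_j\Big|^s\le C_s\Big\{\Big(\sum_j\E W_j^2\Big)^{s/2}+\sum_j\E|W_j|^s\Big\},
\]
where $C_s$ depends only on $s$. Applied to each coordinate, together with (\ref{moments}), it gives $\E\|S-\xi_i\|^s\le C$. When $\|\xi_i\|>1$, we have $1+\|S\|^s\le C(1+\|S-\xi_i\|^s)\|\xi_i\|^s$. Since $S-\xi_i$ and $\xi_i$ are independent, the nonnegative measure $Q-Q^\circ$ satisfies
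\begin{equation}\label{discarded}
\int(1+\|x\|^s)\,d(Q-Q^\circ)\le\sum_{i=1}^n\E\left[(1+\|S\|^s)1\{\|\xi_i\|>1\}\right]\le C\varepsilon.
\end{equation}

It remains to remove the smoothing. Define
\[
g(x)\equiv\sup_{w\in B(x;\eta)}f(w)\quad\text{and}\quad\bar g(x)\equiv\int g(x+w)K_\eta(w)\,dw.
\]
The functions $g$ and $\omega_f(\cdot;2\eta)$ are lower semicontinuous, and hence Borel, because the balls are open. Since $2\eta\le1$, each of $|g|$, $|\bar g|$ and $\omega_f(\cdot;2\eta)$ is at most $CM_s(f)(1+\|x\|^s)$. By (\ref{exponential}) and (\ref{discarded}),
\[
(Q-\tilde Q)(\bar g)=\int g(x)p(x)\,dx+(Q-Q^\circ)(\bar g)\le C\varepsilon M_s(f).
\]
For $\|w\|<\eta$, we have $x\in B(x+w;\eta)\subset B(x;2\eta)$. Thus $f\le\bar g\le f+\omega_f(\cdot;2\eta)$, and as $Q$ is nonnegative,
\begin{align*}
(Q-\tilde Q)(f)&\le(Q-\tilde Q)(\bar g)+\tilde Q(\bar g-f)\\
&\le C\varepsilon M_s(f)+\int\omega_f(x;2\eta)|\tilde q(x)|\,dx\\
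&\le C\varepsilon M_s(f)+C\bar\omega_f(n^{-\delta};\Phi),
\end{align*}
where the last line uses (\ref{density}). The same bound for $-f$ completes the proof of (\ref{main}). The final assertion holds because $b(s-3)<2$ is equivalent to $(s-2)/2<1/2+1/b$. $\blacksquare$

\end{document}
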